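\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}_{\mu}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title[Diffusion hypercontractivity via Yano's formula]{A Short Proof of Li's Diffusion Hypercontractivity Theorem via Yano's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of W.~Li's generalized hypercontractivity theorem. On a closed connected manifold with a smooth positive reference density, for $\gamma\in[0,1]$ and under Li's curvature condition, the theorem gives exponential decay of the $\gamma$--divergence, together with Log-Sobolev and Talagrand inequalities. We keep the curvature condition and all constants, and correct a misprinted exponent in the Fisher information. The proof applies Yano's classical formula to one vector field and, after a power substitution, completes two squares. It needs no Riemannian calculus on the space of densities.
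\end{abstract}
\keywords{Entropy dissipation; Yano's formula; Beckner inequality; Generalized Log-Sobolev inequality; Generalized Talagrand inequality.}
\maketitle

\section{Introduction}
A lower curvature bound controls how fast a diffusion reaches equilibrium. Bakry and \'Emery \cite{BE} showed this by comparing the first two time derivatives of the entropy, and Otto and Villani \cite{OV} used the same flow to bound transport distances. Li \cite{Li} extended these results to a family of diffusions from \cite{LY}, whose diffusion coefficient is the power $\mu^{\gamma-1}$ of the invariant density. As in \cite{Li}, hypercontractivity here means exponential decay of the associated divergence. Li's proof puts a Riemannian metric on the space of densities, derives its geodesics, and computes the Hessian of the divergence at every density and in every direction. A further lemma bounds a density-dependent term of this Hessian in the gradient direction. A generalized Yano's formula is then read off from the Hessian at equilibrium.

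In this paper, we argue in the opposite order. The generalized Yano's formula follows in a few lines from the classical formula for vector fields, applied to $\mu^{\gamma-1}\nabla w$. We then take $w=(\rho_t/\mu)^{1-\gamma/2}$, where $\rho_t$ is the density of the process. With this choice the Fisher information is a Dirichlet energy with a fixed weight, so the formula at equilibrium can be used along the whole flow. One more integration by parts and a sum of two squares give the decay rate. These steps replace the geodesic equations, the Hessian computation and the lemma that follows it.

The ingredients have earlier sources. The closest in method is the work of Dolbeault, Nazaret and Savar\'e \cite[Section 1.1]{DNS1}. We take from them the power substitution and the integration by parts of the resulting nonlinear term, which they carry out for a constant diffusion coefficient on Euclidean domains. The vector field formula is due to Yano \cite{Yano}, and J.~Li and Xia \cite{LX} obtain weighted Reilly formulas from Bochner formulas for special vector fields. Gentil and Zugmeyer \cite{GZ} prove Beckner inequalities for operators of the form considered here. They assume a uniformly convex diffusion coefficient, which cannot exist on a closed manifold. Huguet \cite{Huguet} derives integrated $\Gamma_2$ identities for these operators and applies them to Poincar\'e inequalities. Our last steps, from the decay of Fisher information to the three inequalities, follow \cite{BE,OV}, as do those of \cite{Li}. The contribution of this paper is the short route to that decay under Li's condition.

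Section \ref{s2} states the results. Section \ref{s3} proves the generalized Yano's formula and recalls standard facts about the diffusion. Section \ref{s4} proves the main theorem and two corollaries. Section \ref{s5} compares the argument with the original one.

\section{Main result}\label{s2}
Let $M$ be a smooth compact connected Riemannian manifold without boundary, with metric $g=(\cdot,\cdot)$ and volume element $dx$. Tensors carry the Hilbert--Schmidt inner product. Fix a smooth probability density $\mu>0$ and a real number $\gamma$, and write
\[
d\mu=\mu\,dx,\qquad a=\mu^{\gamma-1},\qquad b=\nabla\log\mu,\qquad\text{so that}\quad \nabla a=-(1-\gamma)ab.
\]
The \emph{$\gamma$--drift diffusion process} is the diffusion generated by
\[
L\Phi=\mu^{-1}\nabla\cdot(\mu^\gamma\nabla\Phi)=a\Delta\Phi+\gamma a\,(b,\nabla\Phi).
\]
For $\gamma\in[0,1]$ and a probability density $\rho=u\mu$, the \emph{$\gamma$--divergence} is
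\[
\cD_\gamma(\rho\|\mu)=\int f(u)\,d\mu,\qquad
f(u)=\begin{cases}\dfrac{u^{2-\gamma}-1}{(1-\gamma)(2-\gamma)},&\gamma<1,\\[2mm] u\log u,&\gamma=1.\end{cases}
\]
Thus $f(1)=0$ and $f''(u)=u^{-\gamma}$, and $\cD_\gamma\geq0$ by Jensen's inequality. For smooth $\rho>0$, the \emph{$\gamma$--Fisher information} is
\begin{equation}\label{fisher}
\cI_\gamma(\rho\|\mu)=\int a\,u^{-\gamma}\|\nabla u\|^2d\mu
=\int\Big\|\nabla\log\frac{\rho}{\mu}\Big\|^2\rho^{2-\gamma}\mu^{2\gamma-2}dx,
\end{equation}
and the \emph{$\gamma$--Wasserstein distance} \cite{DNS2} is
\[
\cW_\gamma(\rho,\mu)=\inf\int_0^1\Big(\int\|\nabla\Phi_s\|^2\rho_s^\gamma\,dx\Big)^{1/2}ds.
\]
The infimum runs over paths of densities $\rho_s$ from $\rho$ to $\mu$ and potentials $\Phi_s$ with $\partial_s\rho_s+\nabla\cdot(\rho_s^\gamma\nabla\Phi_s)=0$. Curvature enters through the tensor
\begin{equation}\label{R}
\begin{split}
R_\gamma&=\mu^{\gamma-1}\Ric-\frac{1}{\gamma-1}\Hess\mu^{\gamma-1}-(\Delta\mu^{\gamma-1})g\\
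&=a(\Ric-\Hess\log\mu)+(1-\gamma)a\,b\otimes b-(\Delta a)g,
\end{split}
\end{equation}
where the second line is the definition when $\gamma=1$.

\begin{theorem}[Generalized hypercontractivity; {\cite[Theorem 1]{Li}}]\label{main}
Suppose that $\gamma\in[0,1]$, $\kappa>0$ and
\begin{equation}\label{cond}
R_\gamma-\tfrac18\gamma(1-\gamma)\,\mu^{\gamma-1}\|\nabla\log\mu\|^2g\succeq\kappa g.
\end{equation}
For every smooth initial probability density $\rho_0\geq0$, the density $\rho_t$ of the $\gamma$--drift diffusion process satisfies
\begin{equation}\label{decay}
\cD_\gamma(\rho_t\|\mu)\leq e^{-2\kappa t}\,\cD_\gamma(\rho_0\|\mu),\qquad t\geq0.
\end{equation}
Every smooth probability density $\rho>0$ satisfies the Log-Sobolev inequality
\begin{equation}\label{lsi}
\cD_\gamma(\rho\|\mu)\leq\frac1{2\kappa}\,\cI_\gamma(\rho\|\mu)
\end{equation}
and the Talagrand inequality
\begin{equation}\label{tal}
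\cW_\gamma(\rho,\mu)\leq\sqrt{\frac{2\cD_\gamma(\rho\|\mu)}{\kappa}}.
\end{equation}
\end{theorem}

\begin{remark}[The printed statement]
Three points in the arXiv text of \cite{Li} need comment.

(i) Its displayed definition of $\cI_\gamma$ has $\rho^\gamma$ where \eqref{fisher} has $\rho^{2-\gamma}$. Its proof uses the dissipation of $\cD_\gamma$, which is \eqref{fisher}; see also \cite[(10)]{LY}. With the printed exponent, \eqref{lsi} is false for every $\gamma\in[0,1)$. Indeed, take the round two-sphere of radius $r$ and area $V$, with $\mu=1/V$ and $\kappa=V^{1-\gamma}r^{-2}$. Let $u$ be the rescaling of a fixed smooth, positive, nonconstant function of mean one on the unit sphere. Then $\cD_\gamma>0$ does not depend on $r$. The printed right side is a constant times $V^{2-2\gamma}$, which tends to $0$ with $r$.

(ii) The drift in its displayed stochastic equation has the opposite sign to the drift in its generator. We follow the generator, as do its proof and \cite[(7)]{LY}.

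(iii) Connectedness is tacit there. It is necessary, since otherwise a locally constant $u$ can have $\cI_\gamma=0<\cD_\gamma$.
\end{remark}

\begin{example}[Kullback--Leibler divergence]
At $\gamma=1$, condition \eqref{cond} reads $\Ric-\Hess\log\mu\succeq\kappa g$, and Theorem \ref{main} reduces to results of \cite{BE,OV}.
\end{example}

\begin{example}[Pearson divergence]
At $\gamma=0$, condition \eqref{cond} reads $R_0\succeq\kappa g$. Here $\cD_0=\frac12\int(u-1)^2d\mu$ and $\cI_0=\int\|\nabla u\|^2dx$, so \eqref{lsi} is a weighted Poincar\'e inequality. The intermediate values $0<\gamma<1$ give weighted Beckner inequalities.
\end{example}

Our tool is the following identity, which we prove independently of \cite{Li}.

\begin{theorem}[Generalized Yano's formula; {\cite[Theorem 2]{Li}}]\label{yano}
Let $\gamma\in\mathbb R$ and $w\in C^\infty(M)$. With $H=\Hess w$ and $\beta=(b,\nabla w)$,
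\begin{equation}\label{Y}
\begin{split}
\int(Lw)^2d\mu=\int\Big\{&aR_\gamma(\nabla w,\nabla w)+a^2\|H\|^2\\
&+\gamma(1-\gamma)a^2\big(\|b\|^2\|\nabla w\|^2-\beta^2\big)\Big\}d\mu.
\end{split}
\end{equation}
\end{theorem}

It also yields the Poincar\'e and $PH^{-1}I$ inequalities of \cite[Corollary 3 and Theorem 4]{Li}. Neither is needed for Theorem \ref{main}.

\begin{corollary}[Generalized Poincar\'e inequality]\label{poin}
Let $\gamma\in\mathbb R$ and $\lambda>0$, and suppose that $R_\gamma-\max\{\gamma(\gamma-1),0\}\,a\|b\|^2g\succeq\lambda g$. Then
$\lambda\int\Phi^2d\mu\leq\int\|\nabla\Phi\|^2\mu^\gamma dx$ for all smooth $\Phi$ with $\int\Phi\,d\mu=0$.
\end{corollary}

\begin{corollary}[$PH^{-1}I$ inequality]\label{phi}
Suppose that $R_0\succeq\kappa g$ with $\kappa\in\mathbb R$. For a smooth probability density $\rho>0$, let $h=\big(\int(\rho-\mu)(-\Delta)^{-1}(\rho-\mu)\,dx\big)^{1/2}$. Then
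\[
\cD_0(\rho\|\mu)\leq h\sqrt{\cI_0(\rho\|\mu)}-\frac\kappa2h^2.
\]
\end{corollary}

\section{Calculus on the base manifold}\label{s3}
Write $\dv X=\mu^{-1}\nabla\cdot(\mu X)=\nabla\cdot X+(b,X)$. Then $L\Phi=\dv(a\nabla\Phi)$, and
\begin{equation}\label{ibp}
\int\Psi\,L\Phi\,d\mu=-\int a\,(\nabla\Phi,\nabla\Psi)\,d\mu.
\end{equation}

\subsection{Yano's formula}
For a smooth vector field $X$, the Ricci identity and the product rule give
\begin{align*}
\nabla\cdot(\nabla_XX)-\big(X,\nabla(\nabla\cdot X)\big)&=\tr\big((\nabla X)^2\big)+\Ric(X,X),\\
(b,\nabla_XX)-\big(X,\nabla(b,X)\big)&=-(\Hess\log\mu)(X,X),
\end{align*}
where $\tr((\nabla X)^2)=\nabla_iX^j\nabla_jX^i$. The left sides add up to $\dv(\nabla_XX)-(X,\nabla\dv X)$. Integrating against $d\mu$ gives the weighted form of Yano's formula \cite{Yano}:
\begin{equation}\label{vec}
\int(\dv X)^2d\mu=\int\Big\{\tr\big((\nabla X)^2\big)+(\Ric-\Hess\log\mu)(X,X)\Big\}d\mu.
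\end{equation}

\begin{proof}[Proof of Theorem \ref{yano}]
Take $X=a\nabla w$ in \eqref{vec}. Then $\dv X=Lw$ and $\nabla X=aH+\nabla w\otimes\nabla a$, so
\[
\tr\big((\nabla X)^2\big)=a^2\|H\|^2+a\big(\nabla a,\nabla\|\nabla w\|^2\big)+(1-\gamma)^2a^2\beta^2.
\]
By \eqref{ibp}, the middle term has the same integral as
\[
-(La)\|\nabla w\|^2=\big\{-a\Delta a+\gamma(1-\gamma)a^2\|b\|^2\big\}\|\nabla w\|^2.
\]
By \eqref{R}, the curvature term in \eqref{vec} equals
\[
aR_\gamma(\nabla w,\nabla w)-(1-\gamma)a^2\beta^2+a(\Delta a)\|\nabla w\|^2.
\]
Adding these terms gives \eqref{Y}, since $(1-\gamma)^2-(1-\gamma)=-\gamma(1-\gamma)$.
\end{proof}

\subsection{The $\gamma$--drift diffusion process}\label{flow}
Let $\gamma\in[0,1]$, and let $\rho_0>0$ be a smooth probability density. Since $L$ is symmetric in $L^2(\mu)$, the ratio $u_t=\rho_t/\mu$ solves $\partial_tu=Lu$. We use only standard facts about this linear equation, none of which involves \eqref{cond}. The solution is smooth on $[0,\infty)\times M$ and stays between $\min u_0$ and $\max u_0$. Moreover, $u_t-1$ and all its derivatives tend to zero uniformly, at some exponential rate. This follows from elliptic regularity and the spectral bounds
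\[
\|L^k(u_t-1)\|_{L^2(\mu)}\leq e^{-\lambda_1t}\|L^k(u_0-1)\|_{L^2(\mu)},\qquad k=0,1,2,\dots,
\]
where $\lambda_1$ is the first positive eigenvalue of $-L$ on the closed connected manifold $M$.

Put $D(t)=\cD_\gamma(\rho_t\|\mu)$ and $I(t)=\cI_\gamma(\rho_t\|\mu)$. By \eqref{ibp} and $f''(u)=u^{-\gamma}$,
\begin{equation}\label{first}
D'(t)=\int f'(u)\,Lu\,d\mu=-I(t),\qquad\text{and}\qquad \lim_{t\to\infty}D(t)=0.
\end{equation}

\section{Proof}\label{s4}
\subsection{Sketch of proof}
We first show that $I'\leq-2\kappa I$. In the variable $w=u^{1-\gamma/2}$, the quantity $-I'$ is proportional to $\int(Lw)^2d\mu$ plus one nonlinear term. We use \eqref{Y} for the former and integrate the latter by parts. The three inequalities then follow by integration in time.

\subsection{Fisher information estimation}
\begin{lemma}\label{key}
Assume $\gamma\in[0,1]$ and \eqref{cond}. Then $I'(t)\leq-2\kappa I(t)$ for every smooth initial probability density $\rho_0>0$.
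\end{lemma}

\begin{proof}
Set
\[
w=u^{1-\gamma/2},\qquad Q=\frac{\nabla w\otimes\nabla w}{(2-\gamma)w},\qquad q=\|Q\|=\frac{\|\nabla w\|^2}{(2-\gamma)w},
\]
and keep the notation $H=\Hess w$, $\beta=(b,\nabla w)$. The chain rule gives
\[
E:=\int a\|\nabla w\|^2d\mu=\Big(1-\frac\gamma2\Big)^2I,\qquad \partial_tw=Lw+\gamma aq.
\]
Hence, by \eqref{ibp},
\begin{equation}\label{second}
-\tfrac12E'=\int(Lw)^2d\mu+\gamma\int aq\,Lw\,d\mu.
\end{equation}
For the first term, \eqref{Y}, \eqref{cond} and $\beta^2\leq\|b\|^2\|\nabla w\|^2$ give
\begin{equation}\label{A}
\int(Lw)^2d\mu\geq\kappa E+\int a^2\Big\{\|H\|^2+\tfrac18\gamma(1-\gamma)\beta^2\Big\}d\mu.
\end{equation}
For the second term, we have $(\nabla w,\nabla q)=2(H,Q)-(2-\gamma)q^2$ and $(\nabla w,\nabla a)=-(1-\gamma)a\beta$. So \eqref{ibp} gives
\begin{equation}\label{B}
\int aq\,Lw\,d\mu=\int a^2\Big\{-2(H,Q)+(2-\gamma)q^2+(1-\gamma)q\beta\Big\}d\mu.
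\end{equation}
Insert \eqref{A} and \eqref{B} into \eqref{second}, and split the coefficient of $q^2$ as $\gamma(2-\gamma)=\gamma^2+2\gamma(1-\gamma)$. The result is
\[
-\tfrac12E'-\kappa E\geq\int a^2\Big\{\|H-\gamma Q\|^2+2\gamma(1-\gamma)\Big(q+\frac\beta4\Big)^2\Big\}d\mu\geq0.\qedhere
\]
\end{proof}

\subsection{Proof of the inequalities}
\begin{proof}[Proof of Theorem \ref{main}]
Start the process from $\rho_0=\rho>0$. Lemma \ref{key} gives $I(t)\leq e^{-2\kappa t}I(0)$, so by \eqref{first},
\[
D(0)=\int_0^\infty I(t)\,dt\leq\frac{I(0)}{2\kappa}.
\]
This is \eqref{lsi}. Applied to $\rho_t$, it says that $D'\leq-2\kappa D$, which gives \eqref{decay}. If $\rho_0$ has zeros, apply \eqref{decay} to the positive solution $(1-\varepsilon)\rho_t+\varepsilon\mu$ and let $\varepsilon\to0$, using the continuity of $f$ on $[0,\infty)$.

For \eqref{tal}, we measure the length of the flow from $\rho>0$. The potential $\Phi_t=f'(1)-f'(u_t)$ satisfies $\rho_t^\gamma\nabla\Phi_t=-\mu^\gamma\nabla u_t$. Therefore
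\[
\partial_t\rho_t+\nabla\cdot(\rho_t^\gamma\nabla\Phi_t)=0,\qquad\int\|\nabla\Phi_t\|^2\rho_t^\gamma\,dx=I(t).
\]
Substitute $t=s/(1-s)$ and multiply the potential by $dt/ds$. This preserves the continuity equation and the length. By the exponential convergence in Section \ref{flow}, the new path and potential extend smoothly to $s=1$, where the path equals $\mu$. Thus $\cW_\gamma(\rho,\mu)\leq\int_0^\infty\sqrt{I(t)}\,dt$. The Cauchy--Schwarz inequality, \eqref{first} and \eqref{decay} now give
\[
\cW_\gamma(\rho,\mu)^2\leq\frac1\kappa\int_0^\infty e^{\kappa t}I(t)\,dt
=\frac{D(0)}\kappa+\int_0^\infty e^{\kappa t}D(t)\,dt\leq\frac{2D(0)}\kappa.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{poin}]
Since $0\leq\beta^2\leq\|b\|^2\|\nabla w\|^2$, formula \eqref{Y} gives $\int(Lw)^2d\mu\geq\lambda\int a\|\nabla w\|^2d\mu$. For an eigenfunction with $-Lw=\lambda_1w$, this reads $\lambda_1^2\geq\lambda\lambda_1$. So $\lambda_1\geq\lambda$, and the variational characterization of $\lambda_1$ gives the claim.
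\end{proof}

\begin{proof}[Proof of Corollary \ref{phi}]
Take $\gamma=0$ and solve $-\Delta w=\rho-\mu$. Then $h^2=\int\|\nabla w\|^2dx$ and $Lw=1-u$. By \eqref{Y}, $2\cD_0=\int(Lw)^2d\mu\geq\kappa h^2$. By \eqref{ibp}, $2\cD_0=\int(\nabla u,\nabla w)\,dx\leq h\sqrt{\cI_0}$. Hence $\cD_0+\frac\kappa2h^2\leq2\cD_0\leq h\sqrt{\cI_0}$.
\end{proof}

\section{Discussion}\label{s5}
The Hessian computation in \cite[Lemma 11]{Li} treats the density $\rho$ and a potential as independent functions, and integrates against the weight $\rho^\gamma$. The second derivative splits into nine groups of terms. After repeated integration by parts, a form involving $\nabla\log\rho$ remains and must be estimated separately. That formula describes the Hessian in all directions, and we do not recover it. Theorem \ref{main} needs only the direction of the flow, where a single function $w$ and a fixed weight suffice.

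The last display in the proof of Lemma \ref{key} also accounts for the hypotheses. The coefficient $2\gamma(1-\gamma)$ is nonnegative exactly when $\gamma\in[0,1]$, and the constant $\frac18$ in \eqref{cond} is what completes $2q^2+q\beta$ to a square. Condition \eqref{cond} is used only to obtain \eqref{A}. So for $\gamma\in[0,1]$ and $\kappa>0$, the same proof gives Theorem \ref{main} under the weaker assumption
\[
R_\gamma+\gamma(1-\gamma)\,a\Big(\|b\|^2g-\frac98\,b\otimes b\Big)\succeq\kappa g.
\]
This refinement is also implicit in the estimate of the form $J$ in \cite[Section 4.2]{Li}.

\section*{Notations}
\begin{center}
\begin{tabular}{|l|c|}
\hline
Diffusion coefficient & $a=\mu^{\gamma-1}$\\
Logarithmic gradient of $\mu$ & $b=\nabla\log\mu$\\
Generator & $L=\dv(a\nabla\,\cdot\,)$\\
Curvature tensor & $R_\gamma$\\
\hline
Relative density and its power & $u=\rho/\mu$, \ $w=u^{1-\gamma/2}$\\
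Derivatives of $w$ & $H=\Hess w$, \ $\beta=(b,\nabla w)$\\
Rank-one tensor and its norm & $Q$, \ $q$\\
Divergence and information at time $t$ & $D(t)$, \ $I(t)$\\
\hline
\end{tabular}
\end{center}

\end{document}
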